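\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\bP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\bE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vC}{\boldsymbol{C}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\begin{document}
\begin{frontmatter}

\title{Server heterogeneity beyond light traffic: A harmonic mean bound for large power-of-$d$ systems with exponential jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jobs with exponential requirements arrive as a Poisson stream at $K$ servers of unequal capacities, and each job joins the shortest of $d\geq 2$ randomly sampled queues. For $d=2$, Izagirre and Makowski found that heterogeneity lowers the average response time in light traffic when the harmonic mean of the capacities is held fixed. We ask whether this gain survives at higher loads. We show that it does at every load for which the homogeneous system is stable, provided $K$ exceeds a threshold that depends on $d$ and on the load, but not on the capacities. Equal capacities are then the unique worst case, and the gain is within constant factors of a truncated variance of the mean service times. We also obtain the exact asymptotics of the gain in large, nearly homogeneous systems. Examples show that the gain need not be monotone under majorization, and that it can be negative for non-exponential requirements.
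\end{abstract}

\end{frontmatter}

\section{Introduction}

A dispatcher in front of many parallel servers can seldom afford to inspect all of them. Under the policy $SQ(d)$ it inspects $d$ servers chosen at random and sends the job to the one holding the fewest jobs. For identical exponential servers, \citet{VDK96} and \citet{M01} computed the average response time in the limit of many servers, and showed that $d=2$ is already far better than $d=1$.

The policy ignores server speeds, and heterogeneity is usually regarded as harmful to it. For a given {\em total} capacity, unequal speeds can shrink the stability region \citep{FC98,MM16,HM21}, and speed-aware variants have been designed in response \citep{GAWD21}. For a finite number of speeds, \citet{MM16} describe the many-server limit through a fixed point, which is given only implicitly. For individually different speeds, mean-field approximations with error bounds were obtained by \citet{AG22} over finite horizons and by \citet{Y26} in steady state, in both cases for finite buffers and bounded rates.

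A different picture emerges from the light traffic analysis of \citet{IM17}. A job that finds the system empty is served by a uniformly chosen server, so its average response time is set by the {\em harmonic} mean of the capacities. These authors hold that mean fixed and show, for $d=2$, that the first light traffic derivative is a negative multiple of the variance of the mean service times. For small enough arrival rates, a heterogeneous system therefore beats the homogeneous system with the same harmonic mean.

Does this advantage survive once queues build up? The answer is not obvious. The gain comes from jobs that avoid a busy slow server, but a job that samples only busy servers is likely to wait at a slow one.

We prove that the advantage survives when job requirements are exponential and the number $K$ of servers is large. For each $d\geq2$ and each load below one, there is a threshold on $K$ beyond which {\em every} unequal capacity vector does strictly better than equal capacities. Moreover, the gain is comparable to a truncated variance of the mean service times; see Proposition \ref{prop:main}. No bound is placed on the ratios of the speeds. The inequality holds exactly at finite $K$, and it cannot be read off a mean-field approximation because the gain can be smaller than any power of $1/K$. We know of no earlier comparison of this kind away from light traffic. Our threshold is not explicit, and the question remains open for small $K$.

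The proof has two parts. An induction on queue levels bounds the heterogeneous fixed point, and this settles capacity vectors that are far from equal. The remaining vectors are handled by an exact perturbation identity, in which a reflection argument makes all errors proportional to the heterogeneity. Several known tools are used on the way. Comparing Markov chains through the Poisson equation of one of them goes back to \citet{S68}; see also \citet{B22}. Following one extra job as a random walk is an idea of \citet{LM06}. Lemma \ref{lem:cov} combines the correlation inequality of \citet{H77} with a derivative formula in the manner of \citet{R81}.

Section \ref{sec:main} states the results and Section \ref{sec:disc} comments on them. Section \ref{sec:aux} collects facts valid for all $K$. The fixed point is bounded in Section \ref{sec:fp} and linked to finite systems in Section \ref{sec:limit}. Nearly equal capacities are studied in Section \ref{sec:near}, and the main proofs are completed in Sections \ref{sec:proofs}--\ref{sec:B}. Three calculations are left to Appendices A--C.

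\section{Main results}
\label{sec:main}

\subsection{Model and assumptions}

Fix an integer $d\geq2$. There are $K\geq d$ first-come first-serve servers with infinite buffers and positive capacities $\vC=(C_1,\ldots,C_K)$. Arrivals form a Poisson process of rate $\lambda>0$. Each job samples $d$ distinct servers uniformly at random and joins one with the fewest jobs, ties being broken uniformly. Job requirements are i.i.d. copies of a random variable $\sigma$, which is exponential everywhere except in Proposition \ref{prop:general}. Arrivals, samples and requirements are mutually independent. We write $R(\lambda;\vC)$ for the stationary average response time.

Set
\[
\Gamma=\sum_{i=1}^K\frac1{C_i},\qquad m=\frac{\Gamma}{K}\,\bE{\sigma},\qquad \rho=\frac{\lambda m}{K},\qquad x_i=\frac{K}{\Gamma C_i}.
\]
The benchmark is the vector $\vC_\star=(K/\Gamma,\ldots,K/\Gamma)$, and $\rho$ is its load. Both $R(\lambda;\vC)$ and $R(\lambda;\vC_\star)$ tend to $m$ as $\lambda\downarrow0$ \citep{IM17}.

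We take $m$ as the unit of time. Jobs then arrive at rate $K\rho$, server $i$ works at rate $c_i=1/x_i$, and
\begin{equation}
x_1+\cdots+x_K=K.
\label{eq:mean}
\end{equation}
The benchmark corresponds to $\vx=\one=(1,\ldots,1)$. For a vector $q$ of queue lengths, let $|q|$ be the total number of jobs and $S_k(q)$ the fraction of servers with at least $k$ jobs. Let $Q$ be the stationary queue length vector, and put $L(\rho;\vx)=\bE{|Q|}/K$. By Little's law, the relative gain from heterogeneity is
\[
\Delta(\rho;\vx)=\frac{R(\lambda;\vC_\star)-R(\lambda;\vC)}{m}=\frac{L(\rho;\one)-L(\rho;\vx)}{\rho}.
\]
We measure diversity by the truncated variance
\[
D(\vx)=\frac1K\sum_{i=1}^K\frac{(x_i-1)^2}{x_i+1}.
\]

\subsection{Evaluating the gain}

The first result shows that the gain is well defined whenever $\rho<1$. Its stability assertion can also be deduced from the criterion of \citet{FC98}.

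\begin{proposition}
\label{prop:stable}
For all $K\geq d$, all capacities and all $\rho<1$, the queue length process is positive recurrent, and $\bE{S_k(Q)^2}\leq\rho^k$ for $k=0,1,\ldots$
\end{proposition}

The next statement is our main result.

\begin{proposition}
\label{prop:main}
Let $J$ be a compact subset of $(0,1)$. There exist constants $K_0$ and $0<\gamma_1\leq\gamma_2<\infty$, depending only on $d$ and $J$, such that
\[
\gamma_1D(\vx)\leq\Delta(\rho;\vx)\leq\gamma_2D(\vx)
\]
for all $K\geq K_0$, all $\rho\in J$ and all capacities. For such $K$ and $\rho$ we therefore have $R(\lambda;\vC)\leq R(\lambda;\vC_\star)$, with equality only if $\vC=\vC_\star$.
\end{proposition}

This rests in part on an inequality for the mean-field model. Let $\mu$ be a probability distribution on $[0,\infty)$, representing the mean service times. Given $1=s_0\geq s_1\geq\cdots$ with $s_k\to0$, set $p_k=s_k-s_{k+1}$ and
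\begin{equation}
a_k=\rho\sum_{n=0}^{d-1}s_k^ns_{k+1}^{d-1-n},
\qquad
p_k(x)=\frac{x^ka_0\cdots a_{k-1}}{\sum_{n\geq0}x^na_0\cdots a_{n-1}}.
\label{eq:a}
\end{equation}
For $x>0$, $(p_k(x))_{k\geq0}$ is the stationary law of a queue with arrival rates $a_k$ and mean service time $x$. We call $(s_k)$ a {\em fixed point} for $(\rho,\mu)$ if
\begin{equation}
p_k=\int p_k(x)\,\mu(dx),\qquad k=0,1,\ldots
\label{eq:fp}
\end{equation}
Note that $a_kp_k=\rho(s_k^d-s_{k+1}^d)$. For the point mass $\mu=\delta_1$ we have $p_{k+1}=a_kp_k$, hence $s_{k+1}=\rho s_k^d$. The only fixed point is then the classical one,
\begin{equation}
s_k=\rho^{(d^k-1)/(d-1)},\qquad\text{with mean}\quad G(\rho)=\sum_{k\geq1}\rho^{(d^k-1)/(d-1)}.
\label{eq:hom}
\end{equation}

\begin{proposition}
\label{prop:fp}
Let $0<\rho<1$ and let $\mu$ have mean at most one. Every fixed point for $(\rho,\mu)$ satisfies $\sum_{k\geq1}s_k\leq G(\rho)$, with equality only if $\mu=\delta_1$.
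\end{proposition}

Finally we identify the function that replaces the variance away from light traffic. With $s_k$ given by (\ref{eq:hom}), define $w_0=0$ and
\begin{equation}
w_k-w_{k-1}=\sum_{n\geq k}d^{\,n-k}\frac{s_n}{s_k},
\qquad
\psi(x)=\sum_{k\geq0}p_k(x)a_kw_{k+1}.
\label{eq:w}
\end{equation}
The increments of $w_k$ are bounded, so $w_k=O(k)$. Put
\[
F(x)=(x-1)\left(\psi(1)-\psi(x)\right).
\]

\begin{proposition}
\label{prop:exact}
Fix $0<\rho<1$. For $x\geq0$, $F(x)$ lies between two positive constant multiples of $(x-1)^2/(x+1)$. Along any sequence of systems with $K\to\infty$, loads $\rho_K\to\rho$ and $0<D(\vx)\to0$,
\[
\Delta(\rho_K;\vx)=\frac{1+o(1)}{\rho K}\sum_{i=1}^KF(x_i).
\]
\end{proposition}

There is no condition on the rate at which $D(\vx)$ vanishes, and individual $x_i$ may tend to zero or to infinity.

\section{Discussion}
\label{sec:disc}

\paragraph{A dimensioning rule}
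By Proposition \ref{prop:main} and Lemma \ref{lem:limit} below, the supremum of $R(\lambda;\vC)/m$ over all capacities, at a given load $\rho$, tends to $G(\rho)/\rho$ as $K\to\infty$. The classical formula is thus a sharp worst-case guarantee which requires only the average of the mean service times. For $d=2$ and $\rho=0.9$, every large enough system has an average response time below $2.62\,m$. No homogeneous benchmark faster than $\vC_\star$ gives an upper bound at all loads, as is seen by letting $\lambda\downarrow0$.

\paragraph{Back to light traffic}
Formula (\ref{eq:psiformula}) in Appendix A gives $F(x)/\rho^2\to(x-1)^2$ as $\rho\downarrow0$. The expression in Proposition \ref{prop:exact} then becomes $\rho$ times the empirical variance of the $x_i$. Up to the factor $K/(K-1)$, this is the first-order term found by \citet{IM17}.

\paragraph{Two choices are needed}
Under random assignment, server $i$ holds $\rho x_i/(1-\rho x_i)$ jobs on average when $\rho x_i<1$. By convexity, equal capacities are then the {\em best} case. Even if only a fraction $\alpha>0$ of the jobs is assigned at random, Proposition \ref{prop:stable} fails for large $K$, since (\ref{eq:mean}) allows $x_1>1/(\alpha\rho)$.

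\paragraph{Is more diversity always better?}
The first-order gain in light traffic is Schur-convex in $\vx$. This property does not extend to all loads, as we show in Appendix B.

\begin{proposition}
\label{prop:schur}
Let $d=2$ and $3/4\leq\rho<1$. For all large $K$ there are vectors $\vx$ and $\vx'$ satisfying (\ref{eq:mean}) such that $\vx'$ majorizes $\vx$ but $\Delta(\rho;\vx')<\Delta(\rho;\vx)$.
\end{proposition}

\paragraph{The job requirement distribution matters}
Highly variable requirements can turn the gain into a loss. The following is proved in Appendix C.

\begin{proposition}
\label{prop:general}
Let $d=2$ and $K\geq3$. There exist capacities, a $\{0,1\}$-valued requirement $\sigma$ and an arrival rate with $\rho<1$ such that $R(\lambda;\vC_\star)<R(\lambda;\vC)<\infty$.
\end{proposition}

The loss comes from the waiting time of a job that samples two busy servers, a term of order $\lambda^2$. This term is missing from the second derivative in \citet[Proposition 2.3]{IM17}, whose derivation equates the response time of the tagged job with its service time. Their first derivative is unaffected, and we make no use of the second.

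\paragraph{Small systems}
The threshold $K_0$ comes from a compactness argument. We expect $R(\lambda;\vC)\leq R(\lambda;\vC_\star)$ to hold for exponential requirements and all $K\geq d$, but we have not proved it.

\section{Some auxiliary results}
\label{sec:aux}

\subsection{Rates and a coupling}

Let $A_k(q)$ be the arrival rate, in state $q$, at a given server holding $k$ jobs. This server is sampled at rate $d\rho$. The other $d-1$ sampled servers are within $O(1/K)$ in total variation of independent uniform choices. Breaking ties by independent uniform marks, we get
\begin{equation}
\begin{split}
A_k&=d\rho\int_0^1\left(tS_k+(1-t)S_{k+1}\right)^{d-1}dt+O(1/K)\\
&=\rho\sum_{n=0}^{d-1}S_k^nS_{k+1}^{d-1-n}+O(1/K),
\end{split}
\label{eq:A}
\end{equation}
uniformly in $k$ and $q$. Also $A_k\leq dS_k$, since the other sampled servers must hold at least $k$ jobs.

Let $e_i$ be the $i$th unit vector. Write $\nabla_if(q)=f(q)-f(q-e_i)$ if $q_i>0$, and $\nabla_if(q)=0$ otherwise. The queue length process $Q(t)$ has generator
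\[
\cL f(q)=\sum_iA_{q_i}(q)\nabla_if(q+e_i)-\sum_ic_i\nabla_if(q).
\]
For a given system the rates are bounded, so $\bE{\cL f(Q)}=0$ whenever $f(Q)$ is integrable.

We couple copies of a system by using the same arrivals, the same ordered samples and the same potential service completions. Ties go to the earliest entry of the sample. Suppose that $q\leq q'$, that $q_i=q'_i$, and that a job chooses $i$ in state $q$. Then it also chooses $i$ in state $q'$. The coupling therefore preserves the componentwise order, even if the upper copy receives additional arrivals. In particular, $Q$ is stochastically increasing in $\rho$.

Copies started from $q$ and $q-e_i$ differ by exactly one job until they merge. Let $Y(t)$ be the length, in the upper copy, of the queue at which they differ, with $Y(t)=0$ after they merge. A service completion at that queue lowers $Y$ by one. An arrival raises $Y$ by one if it samples that queue together with $d-1$ queues of length at least $Y$. Any other arrival joins queues of equal length in the two copies and leaves $Y$ unchanged. Hence
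\begin{equation}
\text{$Y$ increases at rate } d\rho S_Y^{d-1}+O(1/K),\text{ and at rate at most } dS_Y,
\label{eq:Y}
\end{equation}
where $S_Y$ is evaluated in the upper copy.

\subsection{A proof of Proposition \ref{prop:stable}}

In state $q$, jobs join queues of length at least $k$ at a total rate of at most $K\rho S_k^d\leq K\rho S_k^2$. By the Cauchy--Schwarz inequality and (\ref{eq:mean}), they leave queues of length at least $k+1$ at the total rate
\[
\sum_{i:\,q_i>k}c_i\geq\frac{(KS_{k+1})^2}{\sum_ix_i}=KS_{k+1}^2.
\]
The drift of $V(q)=\sum_iq_i(q_i+1)/2$ is the sum over $k\geq0$ of the differences of these two rates. Therefore
\[
\cL V\leq K\rho-K(1-\rho)\sum_{k\geq1}S_k^2\leq K\rho-\frac{1-\rho}{K}\max_iq_i,
\]
and Foster's criterion gives positive recurrence. In equilibrium,
\begin{equation}
c_i\bP{Q_i=k+1}=\bE{A_k(Q);\,Q_i=k}.
\label{eq:balance}
\end{equation}
Summing over all servers and all levels from $k$ upward shows that the two total rates above have equal means. Thus $\bE{S_{k+1}^2}\leq\rho\,\bE{S_k^2}$. \qed

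\medskip
Summing (\ref{eq:balance}) over levels only, we also obtain
\begin{equation}
c_i\bP{Q_i>k}=\bE{A_{Q_i};\,Q_i\geq k}\leq d\,\bE{S_k;\,Q_i\geq k}\leq d\rho^{k/2}.
\label{eq:tail}
\end{equation}

\subsection{Correlations and concentration}

\begin{lemma}
\label{lem:cov}
(i) Bounded increasing functions of $Q$ have nonnegative covariance.

(ii) With ${\rm Var}_\rho$ denoting the stationary variance at load $\rho$, we have, for all $k$ and all $\vx$,
\[
\int_0^1{\rm Var}_\rho[S_k]\,\frac{d\rho}{\rho}\leq\frac2K.
\]
\end{lemma}

\begin{proof}
Start the system empty and fix $T>0$. Let $P_t$ be the semigroup and $r(q,q')$ the jump rates, and write $f_t=P_{T-t}f$. Differentiating $P_t(f_tg_t)$ in $t$ shows that the covariance of $f(Q(T))$ and $g(Q(T))$ equals
\[
\int_0^T\mathbb{E}\Big[\sum_{q'}r(Q(t),q')\big(f_t(q')-f_t(Q(t))\big)\big(g_t(q')-g_t(Q(t))\big)\Big]dt.
\]
If $f$ and $g$ are increasing, so are $f_t$ and $g_t$. All jumps are of the form $\pm e_i$, so every term is nonnegative. Letting $T\to\infty$ proves (i).

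Now take $f=g=S_k$. The coupling gives $0\leq\nabla_if_t\leq1/K$. The variance is therefore at most $(I_++I_-)/K$, where
\begin{align*}
I_+&=\int_0^T\mathbb{E}\Big[\sum_iA_{Q_i(t)}(Q(t))\nabla_if_t(Q(t)+e_i)\Big]dt,\\
I_-&=\int_0^T\mathbb{E}\Big[\sum_ic_i\nabla_if_t(Q(t))\Big]dt.
\end{align*}
We have $I_+-I_-=T\,\partial_TP_Tf(0)\geq0$, because a system started empty is stochastically increasing in time. The arrival part of $\cL$ is proportional to $\rho$, so Duhamel's formula gives $I_+=\rho\,\partial_\rho P_Tf(0)$. The variance at time $T$ is thus at most $(2\rho/K)\,\partial_\rho P_Tf(0)$. Divide by $\rho$, integrate over $(0,1)$ using $0\leq P_Tf\leq1$, and let $T\to\infty$ by Fatou's lemma.
\end{proof}

\section{A proof of Proposition \ref{prop:fp}}
\label{sec:fp}

The servers holding at least $k$ jobs satisfy fixed point equations of the same form as the whole system. We attach a load $\theta_k$ to them and follow it from one level to the next.

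The case $\mu=\delta_0$ is trivial. In all other cases every $p_k$ is positive, by induction on $k$, and $a_k$ is strictly decreasing. Let $X$ have law $\mu$, and let $N$ have law $(p_k(X))_{k\geq0}$ given $X$. Since $p_{k+1}(x)=xa_kp_k(x)$,
\begin{equation}
p_{k+1}=a_k\bE{X;\,N=k}.
\label{eq:flow}
\end{equation}
The conditional mean $\xi_k=\bE{X\mid N=k}$ is the ratio of the moments of orders $k+1$ and $k$ of the measure $p_0(x)\mu(dx)$. By the Cauchy--Schwarz inequality it is nondecreasing in $k$, and it is strictly increasing unless $\mu$ is a point mass.

Define
\[
y_k=\bE{X;\,N\geq k},\qquad r_k=\frac{s_{k+1}}{s_k},\qquad\theta_k=\rho s_k^{d-2}y_k.
\]
Chebyshev's inequality for oppositely ordered sequences gives
\[
s_{k+1}=\sum_{n\geq k}p_na_n\xi_n\leq\frac1{s_k}\Big(\sum_{n\geq k}p_na_n\Big)\Big(\sum_{n\geq k}p_n\xi_n\Big)=\rho s_k^{d-1}y_k.
\]
Hence $t_k=r_k/\theta_k$ lies in $(0,1]$, and $t_0<1$ unless $\mu$ is a point mass. Also $\theta_0=\rho\,\bE{X}<1$.

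Suppose that $\theta_k<1$. Write $r,\theta,t$ for $r_k,\theta_k,t_k$, and put $[n]=1+r+\cdots+r^{n-1}$. Equation (\ref{eq:flow}) reads $p_{k+1}=\rho s_k^{d-1}[d]\,(y_k-y_{k+1})$. Dividing by $s_k$ and using $r_{k+1}\leq\theta_{k+1}$, we find
\[
r(1-\theta_{k+1})\leq r(1-r_{k+1})=[d]\left(\theta-r^{2-d}\theta_{k+1}\right).
\]
Since $[d]=[d-1]+r^{d-1}=1+r[d-1]$, this rearranges to
\begin{equation}
\theta_{k+1}\leq r^{d-1}\theta+\frac{r^{d-2}}{[d-1]}(\theta-r)\leq t\theta^d+(1-t)\theta.
\label{eq:theta}
\end{equation}
In particular $\theta_{k+1}<1$.

The function $G$ is increasing and convex on $[0,1)$, and
\begin{equation}
G(\theta)=\theta\left(1+G(\theta^d)\right).
\label{eq:G}
\end{equation}
With $b=1+G(\theta^d)\geq1$, (\ref{eq:theta}) therefore yields
\[
1+G(\theta_{k+1})\leq tb+(1-t)(1+\theta b)\leq(2-t)b.
\]
Multiplying by $s_{k+1}=s_kt\theta$, we arrive at
\[
s_{k+1}+s_{k+1}G(\theta_{k+1})\leq t_k(2-t_k)\,s_kG(\theta_k).
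\]
As $t_k(2-t_k)\leq1$, iteration gives
\[
\sum_{k\geq1}s_k\leq t_0(2-t_0)\,G(\rho\,\bE{X})\leq G(\rho).
\]
Equality forces $t_0=1$ and $\bE{X}=1$, that is, $\mu=\delta_1$. \qed

\section{Passing to the limit}
\label{sec:limit}

By (\ref{eq:mean}), the empirical distributions of the $x_i$ are tight, and any weak limit $\mu$ has mean at most one. Moreover,
\[
D(\vx)=\frac4K\sum_i\frac1{1+x_i}-2\ \longrightarrow\ 4\int\frac{\mu(dx)}{1+x}-2.
\]
By Jensen's inequality, this limit is zero if $\mu=\delta_1$ and positive otherwise.

\begin{lemma}
\label{lem:limit}
Suppose that $K\to\infty$, that $\rho_K\to\rho\in(0,1)$, and that the empirical distributions converge to $\mu$.

(i) If $\mu\neq\delta_1$, then $\limsup L(\rho_K;\vx)<G(\rho)$.

(ii) If $\mu=\delta_1$, then $L(\rho_K;\vx)\to G(\rho)$, and each $S_k(Q)$ converges in probability to the value $s_k$ in (\ref{eq:hom}).
\end{lemma}

\begin{proof}
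We may pass to subsequences, starting in case (i) from one that attains the upper limit. By Lemma \ref{lem:cov}(ii), we may assume that for almost every load $u\in(0,1)$ we have ${\rm Var}_u[S_k]\to0$ for all $k$. Choose such loads $u_n^+\downarrow\rho$ and $u_n^-\uparrow\rho$, all different from $\rho$. After a diagonal extraction, at each of these loads $u$, every $S_k$ converges in probability to a constant $s_k(u)\leq u^{k/2}$.

Fix one of these loads and use $u$ and $s_k(u)$ in (\ref{eq:a}). Take any sequence of servers with $x_i\to x<\infty$. Their queue lengths are tight by (\ref{eq:tail}). By (\ref{eq:A}) and (\ref{eq:balance}),
\[
\bP{Q_i=k+1}=xa_k\bP{Q_i=k}+o(1).
\]
It follows that
\begin{equation}
\bP{Q_i=k}\to p_k(x).
\label{eq:marginal}
\end{equation}
As $p_k(\cdot)$ is continuous, $\bP{Q_i=k}-p_k(x_i)\to0$ uniformly over the servers with $x_i\leq M$, for any $M$. The other servers form a fraction at most $1/M$. Averaging over $i$ shows that $(s_k(u))$ is a fixed point for $(u,\mu)$.

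The limits $s_k^\pm=\lim_ns_k(u_n^\pm)$ exist by monotonicity in the load. They are fixed points for $(\rho,\mu)$ by dominated convergence in (\ref{eq:a}) and (\ref{eq:fp}). For each $n$ and all large $K$, the system at load $\rho_K$ lies stochastically between those at loads $u_n^-$ and $u_n^+$. With Proposition \ref{prop:stable} controlling the sums over $k$, we get
\[
\sum_{k\geq1}s_k^-\leq\liminf L(\rho_K;\vx)\leq\limsup L(\rho_K;\vx)\leq\sum_{k\geq1}s_k^+.
\]
Part (i) now follows from Proposition \ref{prop:fp}. If $\mu=\delta_1$, both $(s_k^+)$ and $(s_k^-)$ equal (\ref{eq:hom}), and the same sandwich gives (ii).
\end{proof}

\section{The case of nearly equal capacities}
\label{sec:near}

In this section and in Sections \ref{sec:A} and \ref{sec:B}, we consider a sequence of systems with $K\to\infty$, $\rho_K\to\rho\in(0,1)$ and $D(\vx)\to0$. The symbols $s_k$, $p_k$, $a_k$ and $p_k(x)$ refer from now on to (\ref{eq:hom}). Server indices may depend on $K$. The letter $M$ denotes a finite constant, independent of $K$, which may change from line to line.

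Fix $\bar\rho\in(\rho,1)$, and then $z>1$ with $z^4\bar\rho<1$. Fix $\varepsilon>0$ so small that $dz\varepsilon\leq1/4$ and
\[
\gamma=(z-1)\left(\frac1{z(1+\varepsilon)}-\frac{\bar\rho}{1-\varepsilon}\right)>0.
\]
Define
\[
H=\{i:\,x_i\leq1+\varepsilon\},\qquad\Psi(q)=\frac1K\sum_{i\in H}z^{q_i}.
\]
We take $K$ so large that $\rho_K\leq\bar\rho$ and $|H|\geq(1-\varepsilon)K$. Since $\Psi\leq\sum_{k\geq0}z^kS_k$, Proposition \ref{prop:stable} and (\ref{eq:tail}) give
\begin{equation}
\bE{\Psi(Q)^2}\leq M,\qquad c_i\,\bE{z^{2Q_i};\,Q_i>0}\leq M\quad\text{for all }i.
\label{eq:moments}
\end{equation}

A {\em reference system} has the same $K$ and $\rho_K$ as the given one. Its mean service times are either all equal to one, or are obtained from $\vx$ by replacing $x_j$ with $x_i$ for one pair $i,j\in H$.

\subsection{Two estimates for reference systems}

\begin{lemma}
\label{lem:return}
Let $Q(t)$ be a reference system started from $q$. Let $Y(t)\geq0$ be an integer-valued process with unit jumps, such that $(Q(t),Y(t))$ is a function of a Markov chain with bounded rates. Suppose that, while positive, $Y$ increases at rate at most $dS_Y(Q(t))$ and decreases at rate at least $1/2$. If $\tau_0$ is the time at which $Y$ hits zero, then
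\[
\bE{\int_0^{\tau_0}(1+t)\left(z^{Y(t)}+\Psi(Q(t))\right)dt}\leq M\left(z^{Y(0)}+\Psi(q)\right).
\]
\end{lemma}

\begin{proof}
If a job joins a server in $H$, that queue is no longer than the queue of the first member of $H$ in the sample. When such a member exists it is uniform on $H$. Arrivals therefore contribute at most $(z-1)\bar\rho\,\Psi/(1-\varepsilon)$ to the drift of $\Psi$. Departures contribute at most $-(1-1/z)(\Psi-1)/(1+\varepsilon)$. So the drift of $\Psi$ is at most $1-\gamma\Psi$.

Let $\beta=(dz+1)/\gamma$, and choose $k_0\geq1$ with $z^{k_0}\geq8\beta$. Put $b_k=z^k$ for $k\geq k_0$, and define $b_k=2(db_{k+1}+z^k+\beta)$ backwards for $1\leq k<k_0$. Let $\phi(k)=b_1+\cdots+b_k$, so that $\phi(k)\leq Mz^k$.

When $Y=k$ with $1\leq k<k_0$, the drift of $\phi(Y)$ is at most $-z^k-\beta$. When $Y=k\geq k_0$, the bound $S_k\leq\varepsilon+z^{-k}\Psi$ shows that it is at most $-z^k/4+dz\Psi$. In both cases the nonnegative function $\phi(Y)+\beta\Psi$ has drift at most $-(z^Y+\Psi)/8$.

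Dynkin's formula now gives the claim without the factor $1+t$. To insert the factor $t$, write $t=\int_0^tds$, apply that bound at time $s$ by the Markov property, and apply it once more to the integral over $s$.
\end{proof}

Call a sequence of states, possibly random, {\em regular} if each $S_k$ tends to $s_k$ in probability and $\Psi$ is tight. The stationary states are regular by Lemma \ref{lem:limit}(ii) and (\ref{eq:moments}).

We shall use the following remark without further mention. Suppose that functions $\Phi_K$ tend to zero along every deterministic regular sequence with $q_i$ and $q_j$ bounded. Then they tend to zero in probability at regular random states whose $i$th and $j$th coordinates are tight. Indeed, for any $M$ and any $\eta_K\to0$, the convergence is uniform on the sets where $\Psi,q_i,q_j\leq M$ and $\sum_k2^{-k}|S_k-s_k|\leq\eta_K$.

\begin{lemma}
\label{lem:fluid}
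Start reference systems from a deterministic regular sequence. Then $Q(t)$ is regular for each $t$, and $\bE{\Psi(Q(t))^2}$ is bounded uniformly in $K$ on bounded time intervals.
\end{lemma}

\begin{proof}
By time $t$, each queue has grown by at most a Poisson variable of mean $d\cdot t$. Minkowski's inequality gives the bound on $\Psi$.

Choose $\eta_K\to0$ such that all but $o(K)$ servers have a mean service time within $\eta_K$ of one. Counting only these servers changes each $S_k$ by $o(1)$. By (\ref{eq:A}), for $k\geq1$ the modified fraction has drift
\[
\rho\left(S_{k-1}^d-S_k^d\right)-(S_k-S_{k+1})+o(1),
\]
uniformly in $k$ and in the state. Its martingale part has variance $O(t/K)$. The main term of the drift vanishes at (\ref{eq:hom}), and is Lipschitz for the $\ell^1$ norm with weights $2^{-k}$. Gronwall's lemma yields $\sum_k2^{-k}\,\bE{|S_k(Q(t))-s_k|}\to0$.
\end{proof}

\subsection{An exact expression for the gain}

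Let $W_i(q)$ be the mean time until two coupled copies of the {\em homogeneous} system, started from $q$ and $q-e_i$, merge. Set $W_i(q)=0$ if $q_i=0$. By (\ref{eq:Y}) and Lemma \ref{lem:return},
\begin{equation}
W_i(q)\leq M\left(z^{q_i}+\Psi(q)\right),
\label{eq:Wbound}
\end{equation}
and the same bound holds for the second moment of the merging time.

Take a deterministic regular sequence with $q_i=k$. By Lemma \ref{lem:fluid}, the rates of $Y$ converge in probability to those of the birth-death chain with death rate $1$ and birth rates $d\rho s_n^{d-1}=ds_{n+1}/s_n$. All these rates are bounded, so the two processes can be coupled to agree on any bounded interval with probability tending to one. By the standard formula for birth-death chains, the limiting chain has mean absorption time $w_k$. The second moment bound gives uniform integrability. Thus
\begin{equation}
W_i(q)-w_{q_i}\to0\quad\text{along regular sequences with $q_i$ bounded.}
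\label{eq:Wlimit}
\end{equation}

With $Q$ the stationary state of the {\em heterogeneous} system, define
\[
\psi_i=c_i\,\bE{W_i(Q)}.
\]
By symmetry, $\psi_i=\psi_j$ whenever $x_i=x_j$.

\begin{lemma}
\label{lem:identity}
We have $K\rho_K\,\Delta(\rho_K;\vx)=\sum_i(1-x_i)\psi_i$.
\end{lemma}

\begin{proof}
Let $\cL_\star$ be the homogeneous generator, and $n_t(q)$ the mean number of jobs at time $t$ in the homogeneous system started from $q$. Set
\[
h(q)=\int_0^\infty\left(n_t(q)-n_t(0)\right)dt.
\]
The coupling gives $\nabla_ih=W_i$, so $0\leq h(q)\leq M|q|z^{\max_iq_i}$. Since $\bP{\max_iQ_i\geq k}\leq K^2\bE{S_k^2}\leq K^2\bar\rho^{\,k}$, the variable $h(Q)$ is integrable.

Applying $\cL_\star$ to the integral over $[0,T]$ gives $n_T(q)-|q|$. As $T\to\infty$, $n_T(0)$ increases to $KL(\rho_K;\one)$, and $n_T(q)-n_T(0)\to0$ because merging times are finite. Hence $\cL_\star h(q)=KL(\rho_K;\one)-|q|$.

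Finally, $\cL h=\cL_\star h-\sum_i(c_i-1)W_i$ and $c_i-1=(1-x_i)c_i$. The identity $\bE{\cL h(Q)}=0$ is the claim.
\end{proof}

It remains to compare the numbers $\psi_i$ with each other. The next three lemmas are proved in Section \ref{sec:A}, Section \ref{sec:B} and Appendix A, respectively.

\begin{lemma}
\label{lem:A}
If $x_i\to x\in[0,\infty]$, then $\psi_i\to\psi(x)$, where $\psi(\infty)=0$.
\end{lemma}

\begin{lemma}
\label{lem:B}
If $x_i\to1$ and $x_j\to1$ with $x_i\neq x_j$, then $(\psi_i-\psi_j)/(x_i-x_j)\to\psi'(1)$.
\end{lemma}

\begin{lemma}
\label{lem:kappa}
The function $\psi$ is smooth on $[0,\infty)$ and tends to zero at infinity. The function
\[
\kappa(x)=(1+x)\,\frac{\psi(1)-\psi(x)}{x-1},
\]
extended by $\kappa(1)=-2\psi'(1)$ and $\kappa(\infty)=\psi(1)$, is continuous and strictly positive on $[0,\infty]$.
\end{lemma}

\section{Proofs of Propositions \ref{prop:exact} and \ref{prop:main}}
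\label{sec:proofs}

\subsection{A proof of Proposition \ref{prop:exact}}

Since $F(x)=\kappa(x)(x-1)^2/(x+1)$, the first assertion follows from Lemma \ref{lem:kappa}.

Let $j$ minimize $|x_j-1|$, so that $x_j\to1$. Define
\[
\kappa_i=(1+x_i)\,\frac{\psi_j-\psi_i}{x_i-x_j}
\]
if $x_i\neq x_j$, and $\kappa_i=\kappa(x_i)$ otherwise. We claim that $\max_i|\kappa_i-\kappa(x_i)|\to0$. It suffices to consider subsequences along which the maximizing server has $x_i\to x\in[0,\infty]$. The claim then follows from Lemma \ref{lem:A} if $x\neq1$, and from Lemma \ref{lem:B} if $x=1$.

By Lemma \ref{lem:identity} and (\ref{eq:mean}),
\[
K\rho_K\Delta=\sum_i(x_i-1)(\psi_j-\psi_i)=\sum_i\kappa_i\,\frac{(x_i-1)(x_i-x_j)}{1+x_i}.
\]
The choice of $j$ makes every fraction in the last sum nonnegative, and $\kappa$ is bounded away from zero. Replacing $\kappa_i$ by $\kappa(x_i)$ therefore changes the sum by a factor $1+o(1)$:
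\[
K\rho_K\Delta=(1+o(1))\Big(\sum_iF(x_i)-(x_j-1)\sum_i\left(\psi(1)-\psi(x_i)\right)\Big).
\]
As $\psi$ is smooth and bounded,
\[
\left|\psi(1)-\psi(x)+\psi'(1)(x-1)\right|\leq M\,\frac{(x-1)^2}{x+1},\qquad x\geq0.
\]
Using (\ref{eq:mean}) again, we get $\sum_i(\psi(1)-\psi(x_i))=O(\sum_iF(x_i))$. Since $x_j\to1$, the result follows. \qed

\subsection{A proof of Proposition \ref{prop:main}}

If $D(\vx)=0$ there is nothing to prove. Were the proposition false, there would be, for every $n$, a system with $K\geq n$, load in $J$, $D>0$ and $\Delta/D\notin[1/n,n]$. Pass to a subsequence along which the loads converge to some $\rho\in J$ and the empirical distributions converge to some $\mu$.

Suppose that $\mu\neq\delta_1$. Then $D$ has a positive limit. Apply Lemma \ref{lem:limit}(i) to these systems and Lemma \ref{lem:limit}(ii) to their benchmarks. This gives
\[
0<\liminf\Delta\leq\limsup\Delta\leq G(\rho)/\rho.
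\]
If instead $\mu=\delta_1$, then $D\to0$ and Proposition \ref{prop:exact} applies. In both cases $\Delta/D$ eventually stays in a compact subset of $(0,\infty)$, a contradiction. \qed

\section{A proof of Lemma \ref{lem:A}}
\label{sec:A}

Suppose first that $0<x<\infty$. The argument leading to (\ref{eq:marginal}) shows that $\bP{Q_i=k}\to p_k(x)$. By (\ref{eq:Wlimit}), $W_i(Q)-w_{Q_i}\to0$ in probability, and $W_i(Q)$ is bounded in $L^2$ by (\ref{eq:moments}) and (\ref{eq:Wbound}). Hence
\begin{equation}
\bE{W_i(Q)}\to\sum_kp_k(x)w_k=x\psi(x).
\label{eq:xpsi}
\end{equation}

Next let $x=\infty$, so that $c_i\to0$. By (\ref{eq:tail}),
\[
c_i\,\bE{z^{Q_i}}\leq c_i+\sum_{k\geq0}z^{k+1}\min\left(c_i,\,d\bar\rho^{\,k/2}\right)\to0.
\]
Together with (\ref{eq:moments}) and (\ref{eq:Wbound}), this gives $\psi_i\to0$.

Finally let $x=0$. Server $i$ is now rarely busy, and we work under the conditional law $\mathbb{P}'=\bP{\,\cdot\mid Q_i>0}$. By (\ref{eq:moments}) we have $\bE{Q_i^2}\to0$. From (\ref{eq:A}) and (\ref{eq:tail}),
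\[
c_i\bP{Q_i>0}=\bE{A_{Q_i}}\to a_0>0,\qquad c_i\bP{Q_i>1}\leq d\,\bP{Q_i>0}\to0.
\]
Thus $\mathbb{P}'[Q_i=1]\to1$, and $z^{Q_i}$ is bounded in $L^2(\mathbb{P}')$ by (\ref{eq:moments}).

For $k\geq1$, apply $\bE{\cL f(Q)}=0$ to $f(q)=q_iS_k(q)$. A departure from server $i$ lowers $f$ by at least $S_k(q)$, and other departures do not raise it. Arrivals contribute at most $S_{k-1}$ to the drift of $S_k$. Therefore
\[
c_i\,\bE{S_k(Q);\,Q_i>0}\leq\bE{A_{Q_i}(Q)S_k(Q+e_i)}+\bE{Q_iS_{k-1}(Q)}.
\]
The right-hand side tends to $a_0s_k$. It is also at most $M\bar\rho^{\,k/2}$, by $S_k(q+e_i)\leq S_{k-1}(q)$, the Cauchy--Schwarz inequality and Proposition \ref{prop:stable}. Consequently,
\[
\limsup\mathbb{E}'[S_k]\leq s_k,\qquad\mathbb{E}'[S_k^2]\leq\mathbb{E}'[S_k]\leq M\bar\rho^{\,k/2}.
\]
Since $z^4\bar\rho<1$, the second bound shows that $\Psi$ is bounded in $L^2(\mathbb{P}')$.

By Lemma \ref{lem:cov}(i), for every $\eta>0$,
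\[
\mathbb{P}'[S_k\leq s_k-\eta]\leq\bP{S_k\leq s_k-\eta}\to0.
\]
Combined with the bound on the mean, this gives $S_k\to s_k$ in $\mathbb{P}'$-probability. The states are thus regular under $\mathbb{P}'$, and (\ref{eq:Wbound}) and (\ref{eq:Wlimit}) yield $\mathbb{E}'[W_i]\to w_1$. Hence $\psi_i\to a_0w_1=\psi(0)$. \qed

\section{A proof of Lemma \ref{lem:B}}
\label{sec:B}

The difference $x_i-x_j$ may vanish arbitrarily fast, so we factor it out exactly before taking limits. For large $K$ both servers belong to $H$. Let $\cL^\circ$ be the generator of the reference system in which $x_j$ is replaced by $x_i$. Then
\[
\cL=\cL^\circ+(c_i-c_j)\nabla_j,
\]
and $\cL^\circ$ commutes with the exchange of coordinates $i$ and $j$. The function $f=W_i-W_j$ changes sign under this exchange.

Run this reference system from $q$ until the first time $\tau$ at which $Q_i(t)=Q_j(t)$, and set
\[
u(q)=\bE{\int_0^\tau f(Q(t))\,dt}.
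\]
Let $Y(t)$ be the length of whichever of the two queues is initially longer. It satisfies the hypotheses of Lemma \ref{lem:return}, and $\tau\leq\tau_0$. Before $\tau$ we have $|f|\leq M(z^Y+\Psi)$ by (\ref{eq:Wbound}). Hence
\begin{equation}
|u(q)|\leq M\left(z^{\max(q_i,q_j)}+\Psi(q)\right),
\label{eq:ubound}
\end{equation}
and times $t>T$ contribute at most $1/T$ times this bound.

We have $\cL^\circ u=-f$ at every state. Where $q_i\neq q_j$, this follows by conditioning on the first jump. Where $q_i=q_j$, both sides vanish, because both change sign under the exchange. The identity $\bE{\cL u(Q)}=0$ therefore reads $\bE{f(Q)}=(c_i-c_j)\bE{\nabla_ju(Q)}$. It follows that
\begin{equation}
\psi_i-\psi_j=(c_i-c_j)\left(\bE{W_i(Q)}+c_j\,\bE{\nabla_ju(Q)}\right).
\label{eq:reflect}
\end{equation}

We now find the limit of $u$. Let $B(t)$ and $B'(t)$ be independent birth-death chains with birth rates $a_n$ and death rate $1$, started from $k$ and $l$. Their stationary law is $(p_n)$, under which $w$ has mean $\psi(1)$. Since $a_n\to0$, they are exponentially ergodic with Lyapunov function $z^n$. Thus
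\[
g(k)=\int_0^\infty\left(\bE{w_{B(t)}}-\psi(1)\right)dt
\]
is $O(z^k)$ and solves the Poisson equation
\begin{equation}
a_k\left(g(k+1)-g(k)\right)-\left(g(k)-g(k-1)\right)=\psi(1)-w_k,
\label{eq:poisson}
\end{equation}
with the convention $g(-1)=g(0)$.

Take a deterministic regular sequence with $(q_i,q_j)=(k,l)$. By (\ref{eq:A}) and Lemma \ref{lem:fluid}, the pair $(Q_i(t),Q_j(t))$ can be coupled to agree with $(B(t),B'(t))$ on $[0,T]$ with probability tending to one. By (\ref{eq:Wlimit}), $f(Q(t))-w_{Q_i(t)}+w_{Q_j(t)}\to0$ in probability. Moreover, $f(Q(t))$ is bounded in $L^2$ on $[0,T]$, by (\ref{eq:Wbound}), Lemma \ref{lem:fluid} and the Poisson bound in its proof. Let $K\to\infty$ and then $T\to\infty$. With $\tau'$ the meeting time of $B$ and $B'$, we obtain
\[
u(q)\to\bE{\int_0^{\tau'}\left(w_{B(t)}-w_{B'(t)}\right)dt}=g(k)-g(l).
\]
The equality is seen by letting the two chains move together after $\tau'$.

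Removing one job preserves regularity. By (\ref{eq:moments}) and (\ref{eq:ubound}), $\nabla_ju(Q)$ is bounded in $L^2$, and $Q_j$ has limit law $(p_l)$. Hence
\[
\bE{\nabla_ju(Q)}\to-\sum_{l\geq1}p_l\left(g(l)-g(l-1)\right).
\]
Multiply (\ref{eq:poisson}) by $p_k$ and sum over $k\geq l$. As $a_kp_k=p_{k+1}$, this gives
\[
p_l\left(g(l)-g(l-1)\right)=\sum_{k\geq l}p_k\left(w_k-\psi(1)\right).
\]
The sum of these quantities over $l\geq1$ is $\sum_kkp_k(w_k-\psi(1))$. Since $p_k(x)$ is proportional to $p_kx^k$, this is the derivative at $x=1$ of $\sum_kp_k(x)w_k=x\psi(x)$. So $\bE{\nabla_ju(Q)}\to-\psi(1)-\psi'(1)$.

By (\ref{eq:xpsi}), the second factor in (\ref{eq:reflect}) tends to $-\psi'(1)$. As $(c_i-c_j)/(x_i-x_j)\to-1$, the lemma follows. \qed

\section*{Appendix A: A proof of Lemma \ref{lem:kappa}}

With $P(x)=\sum_kp_kx^k$, we have $\psi(x)=\sum_kp_{k+1}w_{k+1}x^k/P(x)$. This is a ratio of entire functions whose denominator is positive on $[0,\infty)$. Since $a_kw_{k+1}\to0$, and each $p_k(x)$ tends to zero as $x\to\infty$, (\ref{eq:w}) gives $\psi(x)\to0$. So $\kappa$ is continuous on $[0,\infty]$, and $\kappa(\infty)>0$.

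Define $v_k=s_k^{-1}\sum_{n>k}p_nw_n$, so that $v_0=\psi(1)$. The coefficient of $x^k$ in $P(x)(\psi(1)-\psi(x))$ is $p_kv_0-p_{k+1}w_{k+1}$. The sum of these coefficients from index $k$ onward is $s_k(v_0-v_k)$. Summation by parts gives
\begin{equation}
\frac{\psi(1)-\psi(x)}{x-1}=\frac1{P(x)}\sum_{k\geq1}s_k(v_0-v_k)x^{k-1}.
\label{eq:psiformula}
\end{equation}
It therefore suffices to show that $v_k$ is strictly decreasing.

Put $\theta_k=s_{k+1}/s_k=\rho^{d^k}$ and
\[
g_k=G'(\theta_k)=\sum_{n\geq1}\frac{d^n-1}{d-1}\cdot\frac{s_{k+n}}{s_{k+1}}.
\]
Comparison with (\ref{eq:w}) shows that $w_{k+1}-w_k=g_k-\theta_{k+1}g_{k+1}$. Hence $s_n(w_n-w_{n-1})=s_ng_{n-1}-s_{n+1}g_n$, and by telescoping,
\[
s_kv_k=s_{k+1}w_k+\sum_{n>k}s_n(w_n-w_{n-1})=s_{k+1}(w_k+g_k).
\]
We have thus shown that
\[
v_k=\theta_k(w_k+g_k),\qquad w_{k+1}+g_{k+1}=w_k+g_k+(1-\theta_{k+1})g_{k+1}.
\]
Write $\theta=\theta_k$ and $y=\theta^{d-1}\leq\theta$, so that $\theta_{k+1}=\theta y$. As $w_k\geq0$ and $1-\theta y\leq1-y^2$,
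\begin{equation}
v_k-v_{k+1}\geq\theta(1-y)\left(g_k-(y+y^2)g_{k+1}\right).
\label{eq:vdiff}
\end{equation}

The convexity of $G$ and (\ref{eq:G}) give
\[
\theta(1-y)g_{k+1}\leq G(\theta)-G(\theta^d)\leq\theta.
\]
Differentiating (\ref{eq:G}), we then obtain
\[
g_k=1+G(\theta^d)+d\theta y\,g_{k+1}\geq\left(1-y+2y^2\right)g_{k+1}.
\]
Inserting this in (\ref{eq:vdiff}) yields $v_k-v_{k+1}\geq\theta(1-y)^3g_{k+1}>0$. \qed

\section*{Appendix B: A proof of Proposition \ref{prop:schur}}

We first show that $F''(0)<0$. With $\chi_k=w_k-a_kw_{k+1}$,
\[
F(x)=(x-1)\psi(1)-\sum_kp_k(x)\chi_k.
\]
For $d=2$ we have $a_k=\rho(s_k+s_{k+1})$ and $w_k-w_{k-1}=1+2\rho s_k(w_{k+1}-w_k)$. These give
\[
\alpha_k:=\chi_{k+1}-\chi_k=1+\rho\left(p_kw_{k+1}+p_{k+1}w_{k+2}\right)>0.
\]
Expanding (\ref{eq:a}) to second order in $x$, we find
\[
F''(0)=-2a_0\left(a_1(\alpha_0+\alpha_1)-a_0\alpha_0\right).
\]
For $\rho\geq3/4$ we have $p_2/p_0=\rho^3(1+\rho+\rho^2+\rho^3)>1$, and so $\alpha_1-\alpha_0=\rho(p_2w_3-p_0w_1)>0$. Also $2a_1-a_0=\rho(\rho+2\rho^3-1)>0$. Hence $F''(0)<0$.

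Fix $\eta>0$ so small that $4\eta<3$ and $F(\eta)+F(3\eta)<2F(2\eta)$. The vector $\vx'=(\eta,3\eta,3-4\eta,1,\ldots,1)$ majorizes $\vx=(2\eta,2\eta,3-4\eta,1,\ldots,1)$. By Proposition \ref{prop:exact},
\[
K\rho\left(\Delta(\rho;\vx')-\Delta(\rho;\vx)\right)\to F(\eta)+F(3\eta)-2F(2\eta)<0,
\]
which proves the claim. \qed

\section*{Appendix C: A proof of Proposition \ref{prop:general}}

Take $C_i=1/x_i$ with $\vx$ satisfying (\ref{eq:mean}), and do not rescale time. Let $\sigma=1$ with probability $p$ (a {\em long} job) and $\sigma=0$ otherwise. A job of size zero leaves as soon as it reaches the head of its queue. We hold $\lambda$ and $\vx$ fixed, let $p\downarrow0$, and write $\nu=\lambda p$.

The total remaining service time is dominated by the workload of an $M|D|1$ queue fed by the long jobs, with service time $b=\max_ix_i$. For small $p$ the system is therefore regenerative, with a finite average response time. Consider a tagged arrival at time $0$. Let $N$ be the number of long jobs that have arrived so far in the current busy period of the dominating queue. The event $N=n\geq1$ requires $n$ long arrivals in $[-nb,0]$, so it has probability at most $(e\nu b)^n$. The tagged job waits at most $Nb$. Hence the event $N\geq3$ contributes $O(\nu^3)$ to its mean waiting time.

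When exactly one server is busy, an arrival goes to each of the other $K-1$ servers with equal probability. Server $i$ is the only busy one with probability $\nu x_i/K+O(\nu^2)$. Writing $V=K^{-1}\sum_i(x_i-1)^2$, the mean service time of the tagged job is thus
\[
p\left(1+\sum_i\frac{\nu x_i}{K}\left(\frac{K-x_i}{K-1}-1\right)+O(\nu^2)\right)=p-\frac{\lambda p^2V}{K-1}+O(p^3).
\]

On the event $N\leq2$, the tagged job waits only if it samples two servers $i$ and $j$ that are both serving long jobs. The elapsed service times of these two jobs have density $\nu^2(1+O(\nu))/(K(K-1))$ on $[0,x_i]\times[0,x_j]$. Both queues have length one just after the second long job arrives, and later jobs of size zero are routed symmetrically between them. So, whatever the elapsed times, a tagged job that samples this pair joins each queue with probability $1/2$. Its mean waiting time is therefore
\[
\sum_{i<j}\frac{\nu^2x_ix_j}{K(K-1)}\cdot\frac2{K(K-1)}\cdot\frac{x_i+x_j}4+O(\nu^3).
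\]

Subtracting the same expressions for $\vx=\one$, we get
\[
R(\lambda;\vC)-R(\lambda;\vC_\star)=p^2\left(\lambda^2\,\frac{\sum_{i\neq j}x_i^2x_j-K(K-1)}{2K^2(K-1)^2}-\frac{\lambda V}{K-1}\right)+O(p^3).
\]
As $\vx\to(K/2,K/2,0,\ldots,0)$, the sum tends to $K^3/4$, which exceeds $K(K-1)$ for $K\geq3$. Choose $\vx$ near this point, then $\lambda$ so large that the coefficient of $p^2$ is positive, and finally $p$ small. The load $\rho=\lambda p/K$ is then below one. \qed

\end{document}
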